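\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ra}{\mathcal{R}_a}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}
\title{Corrected Asymptotic Distributions of Pianka's and
MacArthur--Levins Measures, with Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article concerns the kernel plug-in estimator of Pianka's overlapping
measure. Alodat, Alodat and Omari stated that its error, multiplied by
$\sqrt{nh_n}$, has a normal limit with a specified variance. We show that
this statement is false whenever the two densities differ: the quantity
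tends to zero in probability, while the specified variance is positive. We
then prove a corrected theorem for the same estimator, under the same
assumptions and for the whole range of bandwidths. The estimator is
asymptotically normal at rate $\sqrt n$ about an explicit centre. The proof
needs only Taylor's formula, one variance computation and the classical
central limit theorem. Valid confidence intervals follow, as does the
corresponding correction for the MacArthur--Levins measure.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

An overlapping measure summarizes in one number how alike two populations
are. Two of the best known, due to MacArthur and Levins \cite{ML} and to
Pianka \cite{Pianka}, come from ecology, where they compare the use of a
resource by two species. Both are normalized inner products of densities.
Inference on overlap has been studied for categorical data by Mueller and
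Altenberg \cite{MA}, and for normal populations by Lu et al.\ \cite{Lu}.

Without a parametric model, one can substitute kernel estimators for the
densities, as Ahmad \cite{Ahmad} did for Morisita's measure. Alodat, Alodat
and Omari \cite{AAO} took this route for Pianka's measure $\rho$. Their main
result \cite[Theorem 5.1]{AAO} states that the plug-in estimator $\rho_n$,
with bandwidth $h_n$, satisfies
\begin{equation}\label{claim}
\sqrt{nh_n}\,(\rho_n-\rho)\xrightarrow{d}N(0,\sigma_{f,g}^2),
\end{equation}
where $\sigma^2_{f,g}$ is recalled in \eqref{sigma} below. Their argument
rests on weak convergence of functionals of stochastic processes.

The literature on quadratic functionals points to a different rate. Hall and
Marron \cite{HM} studied kernel estimators of $\int f^2$ with the diagonal
terms removed, and Bickel and Ritov \cite{BR} established $\sqrt n$-efficient
estimation. Gin\'e and Nickl \cite{GN} gave a short proof of asymptotic
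normality by Hoeffding's decomposition \cite{Hoeffding}. Two-sample versions
were obtained by K\"allberg and Seleznjev \cite{KS}, through a limit theorem
for $U$-statistics with varying kernels, and by Krishnamurthy et al.\
\cite{KKPW}, with sample splitting. For leave-one-out estimators of
divergences on a bounded support, Moon et al.\ \cite{Moon} found a variance
of order $1/n$, bias terms of orders $h_n$ and $1/(nh_n)$, and a central
limit theorem about the mean. The effect of jumps and boundaries on
estimators of $\int f^2$ is treated in \cite{EH,Cheng}. These works concern
estimators other than $\rho_n$, and several of them cover rough or
multivariate densities, which are not considered here.

Statement \eqref{claim} cannot be proved as it stands, because it holds only
when $f=g$, where its limit is degenerate. In this paper we prove this, find
the true limit of its left-hand side, and establish the normal limit that
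should replace it. No hypothesis is added to those of \cite{AAO}, and none
of its results is used. The method is Hoeffding's projection, used much as
in \cite{GN}, and we claim no novelty for it. What shortens the argument is
to centre the kernel terms in $L_2$ and to allow dependence within each pair
of observations. One variance bound then handles all three integrals in
$\rho_n$, diagonal terms included. Neither process convergence, Fourier
analysis, sample splitting nor a limit theorem for $U$-statistics is
required. We know of no earlier correction of \eqref{claim}.

Sections \ref{sec2} and \ref{sec3} fix the notation, the estimators and the
assumptions. Section \ref{sec4} collects elementary facts on kernel
smoothing. Pianka's measure is treated in Section \ref{sec5} and the
MacArthur--Levins measure in Section \ref{sec6}. Section \ref{sec7} works
out an example.

\section{Definitions and notations}\label{sec2}

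Fix $a>0$ and put $\Ra=[-a,a]$. The inner product $\langle\cdot,\cdot\rangle$
and the norm $\|\cdot\|$ are those of $L_2(\Ra)$. Functions on $\Ra$ are
extended by zero. For densities $f,g$ on $\Ra$, write
\[
I(r,s)=\int_{\Ra}f^rg^s\,dx,\qquad
J(r,s)=f^r(a)g^s(a)+f^r(-a)g^s(-a),
\]
and
\[
p=\langle f,g\rangle,\quad u=\|f\|^2,\quad v=\|g\|^2,\quad
\lambda=p/u,\quad \mu=p/v,\quad \theta=(p,u,v)^T.
\]
Pianka's measure and the MacArthur--Levins measure are, respectively,
\[
\rho=\psi(\theta)\quad\text{and}\quad\Delta=\psi_1(\theta),
\qquad\text{where}\quad
\psi(t)=\frac{t_1}{\sqrt{t_2t_3}},\quad \psi_1(t)=\frac{t_1}{t_2}.
\]
Limits are taken as $n\to\infty$. The letter $C$ denotes constants that
depend only on $a$, the densities and the kernel.

\section{Kernel estimators and assumptions}\label{sec3}

We observe independent i.i.d.\ samples $X_1,\dots,X_n$ from $f$ and
$Y_1,\dots,Y_n$ from $g$. With $h=h_n$ and $K_h(x)=h^{-1}K(x/h)$, set
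\[
f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad
g_n(x)=\frac1n\sum_{i=1}^nK_h(x-Y_i),\qquad x\in\Ra .
\]
The plug-in estimators are
\[
\rho_n=\psi(S_n),\quad\Delta_n=\psi_1(S_n),\qquad\text{where}\quad
S_n=\big(\langle f_n,g_n\rangle,\|f_n\|^2,\|g_n\|^2\big)^T.
\]

\begin{assumption}[Populations]\label{A1}
The densities $f$ and $g$ are positive and twice continuously differentiable
on $\Ra$, with one-sided derivatives at $\pm a$.
\end{assumption}

\begin{assumption}[Kernel]\label{A2}
$K$ is a symmetric density that vanishes outside $\Ra$, and
$k_{02}:=\int K^2<\infty$.
\end{assumption}

\begin{assumption}[Bandwidth]\label{A3}
$nh\to\infty$ and $nh^3\to0$.
\end{assumption}

\begin{remark}
The hypotheses of \cite{AAO} imply these. That paper asks for three
derivatives and takes $K$ to be bounded \cite[Remark 3.2]{AAO}. We need a
bounded kernel only to estimate the asymptotic variance.
\end{remark}

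Since $h\to0$, we may suppose that $h<1$. Let $M$ be a common upper bound for
$f$ and $g$. Let $U$ and $V$ be independent random variables with density
$K$, and define
\begin{equation}\label{bn}
\kappa=\E\max(0,U,V),\qquad
b_n=\frac{k_{02}}{nh}\begin{pmatrix}0\\1\\1\end{pmatrix}
-\kappa h\begin{pmatrix}J(1,1)\\J(2,0)\\J(0,2)\end{pmatrix}.
\end{equation}
Note that $b_n\to0$. In our notation, the variance asserted in \eqref{claim}
is
\begin{equation}\label{sigma}
\begin{split}
\sigma_{f,g}^2=\frac{k_{02}}{u^3v^3}\Big[&\,p^2u^2I(0,3)
-2pu^2v\,I(\tfrac12,\tfrac52)-2puv^2I(\tfrac52,\tfrac12)\\
&+v^2\big(u^2I(1,2)+u^2I(2,1)+p^2I(3,0)\big)\Big].
\end{split}
\end{equation}

\section{Auxiliary results}\label{sec4}

For $\phi\in L_2(\Ra)$ and $x\in\Ra$, put
\[
T\phi(x)=\int_{\Ra}K_h(x-y)\phi(y)\,dy=\E\phi(x-hU).
\]
Minkowski's inequality and the continuity of translation in
$L_2(\mathbb R)$ give the standard facts
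\begin{equation}\label{T}
\|T\phi\|\le\|\phi\|,\qquad \|T\phi-\phi\|\to0 .
\end{equation}

Since $\E f_n=Tf$ and $\E g_n=Tg$, the centred kernel terms are
\[
\xi_i=K_h(\cdot-X_i)-Tf,\qquad \zeta_i=K_h(\cdot-Y_i)-Tg .
\]
We regard them as elements of $L_2(\Ra)$ and write $\bar\xi,\bar\zeta$ for
their averages over $i\le n$. By the symmetry of $K$,
$\langle\xi_i,\phi\rangle=T\phi(X_i)-\E T\phi(X_i)$. Hence \eqref{T} and the
bound $f\le M$ give
\begin{equation}\label{weak}
\E\langle\xi_i,\phi\rangle=0,\qquad
\E\langle\xi_i,\phi\rangle^2\le M\|\phi\|^2 .
\end{equation}
Also, $\|K_h(\cdot-X_i)\|^2\le k_{02}/h$. Equality holds unless
$|X_i|>a-ah$, an event of probability at most $2Mah$. As $\|Tf\|\le\|f\|$,
it follows that
\begin{equation}\label{strong}
\|\xi_i\|^2\le\frac Ch,\qquad
\E\|\bar\xi\|^2=\frac{\E\|\xi_1\|^2}{n}=\frac{k_{02}}{nh}+O(n^{-1}).
\end{equation}
Both \eqref{weak} and \eqref{strong} hold for the $\zeta_i$ as well. Finally,
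$f_n=Tf+\bar\xi$ and $g_n=Tg+\bar\zeta$, so
\begin{equation}\label{dec}
\langle f_n,g_n\rangle=\langle Tf,Tg\rangle+\langle\bar\xi,Tg\rangle
+\langle Tf,\bar\zeta\rangle+\langle\bar\xi,\bar\zeta\rangle .
\end{equation}
The same identity applies to $\|f_n\|^2$ and $\|g_n\|^2$, with both factors
taken from one sample.

\section{Lemmas and main results}\label{sec5}

The first lemma gives the mean of $S_n$, and the second its fluctuation.

\begin{lemma}\label{L1}
Under Assumptions \ref{A1}--\ref{A3},
\begin{equation}\label{bias}
\langle Tf,Tg\rangle=\langle f,g\rangle-\kappa hJ(1,1)+O(h^2),
\end{equation}
and $\E S_n=\theta+b_n+O(h^2+n^{-1})$.
\end{lemma}

\begin{proof}
We have $\langle Tf,Tg\rangle=\E\int_{\Ra}f(x-hU)g(x-hV)\,dx$. The integrand
vanishes outside the interval
\[
\big[-a+h\max(0,U,V),\ a-h\max(0,-U,-V)\big].
\]
On this interval, Taylor's formula shows that it equals
$fg-h(Uf'g+Vfg')+O(h^2)$, uniformly in $x,U,V$. The two pieces removed from
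$\Ra$ have length at most $ah$, so the integral is
\begin{multline*}
\langle f,g\rangle-hU\langle f',g\rangle-hV\langle f,g'\rangle
-h\max(0,U,V)\,f(-a)g(-a)\\
-h\max(0,-U,-V)\,f(a)g(a)+O(h^2).
\end{multline*}
Take expectations. By symmetry, $U$ and $V$ have mean zero and both maxima
have mean $\kappa$. This proves \eqref{bias}.

The samples are independent, so
$\E\langle f_n,g_n\rangle=\langle Tf,Tg\rangle$. Moreover,
$\E\|f_n\|^2=\|Tf\|^2+\E\|\bar\xi\|^2$, and likewise for $g_n$. The second
assertion now follows from \eqref{strong} and from \eqref{bias} for the
pairs $(f,g)$, $(f,f)$ and $(g,g)$.
\end{proof}

\begin{lemma}\label{L2}
Let $(X_i,Y_i)$ be i.i.d.\ pairs whose marginal densities $f,g$ on $\Ra$ are
bounded by $M$. The dependence between $X_i$ and $Y_i$ may be arbitrary. If
Assumptions \ref{A2} and \ref{A3} hold, then
\[
\langle f_n,g_n\rangle-\E\langle f_n,g_n\rangle
=\frac1n\sum_{i=1}^n\big(g(X_i)+f(Y_i)-2\langle f,g\rangle\big)
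+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Nothing in Section \ref{sec4} used independence between the two samples. We
treat the three random terms of \eqref{dec}.

The difference between $\langle\bar\xi,Tg\rangle$ and
$n^{-1}\sum_i(g(X_i)-\langle f,g\rangle)$ is the centred average of the
variables $(T^2g-g)(X_i)$. By \eqref{T}, its variance is at most
\[
\frac Mn\|T^2g-g\|^2\le\frac{4M}n\|Tg-g\|^2=o(n^{-1}).
\]
The term $\langle Tf,\bar\zeta\rangle$ is handled in the same way.

It remains to show that
$\Var\langle\bar\xi,\bar\zeta\rangle=o(n^{-1})$. Write
$\langle\bar\xi,\bar\zeta\rangle=n^{-2}\sum_{i,j}W_{ij}$, where
$W_{ij}=\langle\xi_i,\zeta_j\rangle$. By \eqref{strong}, $|W_{ii}|\le C/h$.
For $i\ne j$, condition on all pairs except the $i$th and apply \eqref{weak}
with $\phi=\zeta_j$. This shows that $W_{ij}$ has conditional mean zero and
that $\E W_{ij}^2\le M\,\E\|\zeta_j\|^2\le C/h$. The conditional mean given
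all pairs except the $j$th is zero too. Since the diagonal terms are
independent of one another, $W_{ij}$ and $W_{kl}$ are uncorrelated unless
$\{i,j\}=\{k,l\}$. Therefore
\[
n\Var\langle\bar\xi,\bar\zeta\rangle
\le\frac{C}{n^3}\Big(\frac n{h^2}+\frac{n^2}h\Big)
=\frac{C}{(nh)^2}+\frac C{nh}\to0 .\qedhere
\]
\end{proof}

We first settle statement \eqref{claim}. This does not need Lemma \ref{L2}.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A3},
\[
\sqrt{nh}\,(\rho_n-\rho)\xrightarrow{p}0 .
\]
Moreover, $\sigma^2_{f,g}>0$ if $f\ne g$, and $\sigma^2_{f,g}=0$ if $f=g$.
Thus \eqref{claim} holds if and only if $f=g$.
\end{theorem}

\begin{proof}
The two linear terms in \eqref{dec} are $O_p(n^{-1/2})$ by \eqref{weak}. The
last term is $O_p((nh)^{-1})$ by \eqref{strong} and the Cauchy--Schwarz
inequality. The first is $\langle f,g\rangle+O(h)$ by \eqref{bias}. The same
bounds apply to $\|f_n\|^2$ and $\|g_n\|^2$. Hence
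\begin{equation}\label{rate}
\sqrt{nh}\,(S_n-\theta)
=O_p\big(h^{1/2}+(nh)^{-1/2}+(nh^3)^{1/2}\big)=o_p(1).
\end{equation}
As $\psi$ is Lipschitz near $\theta$, the first assertion follows.

Dividing the bracket in \eqref{sigma} by $u^2v^2$ and completing two squares
gives
\[
\sigma_{f,g}^2=\frac{k_{02}}{uv}\int_{\Ra}
\Big[f^2\big(\sqrt g-\lambda\sqrt f\big)^2
+g^2\big(\sqrt f-\mu\sqrt g\big)^2\Big]dx .
\]
If this vanishes, then $g=\lambda^2f$, and so $f=g$ because both are
densities. Conversely, if $f=g$, then $\lambda=\mu=1$ and the integral
vanishes.
\end{proof}

\begin{remark}
The decisive error in \cite{AAO} is in the variance computation following
its equation (10). The limiting processes there have covariance
$\mathbf 1\{x=y\}$, and this function is integrated as though it were a
Dirac mass. Its Lebesgue integral is zero. Indeed, \eqref{weak} gives
$\Var(\sqrt{nh}\,\langle f_n,\phi\rangle)\le Mh\|\phi\|^2\to0$.
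\end{remark}

The next theorem is the replacement for \eqref{claim}.

\begin{theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A3}, with $b_n$ as in \eqref{bn},
\[
\sqrt n\,\big(\rho_n-\psi(\theta+b_n)\big)\xrightarrow{d}N(0,\tau^2_{f,g}),
\]
where
\[
\tau^2_{f,g}=\frac1{uv}\int_{\Ra}
\big[f\,(g-\lambda f)^2+g\,(f-\mu g)^2\big]dx .
\]
This variance is positive if and only if $f\neq g$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{L2} to the pairs $(X_i,Y_i)$, $(X_i,X_i)$ and $(Y_i,Y_i)$.
By Lemma \ref{L1} and $nh^4\to0$, we may replace $\E S_n$ by $\theta+b_n$.
This gives
\begin{equation}\label{lin}
\sqrt n\,(S_n-\theta-b_n)=\frac1{\sqrt n}\sum_{i=1}^n(Z_i-\E Z_i)+o_p(1),
\end{equation}
where the vectors $Z_i=\big(g(X_i)+f(Y_i),\,2f(X_i),\,2g(Y_i)\big)^T$ are
bounded and i.i.d. Both $S_n$ and $\theta+b_n$ tend to $\theta$ in
probability, so the mean value theorem yields
\[
\psi(S_n)-\psi(\theta+b_n)
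=\big(\nabla\psi(\theta)+o_p(1)\big)^T(S_n-\theta-b_n).
\]
Here $\nabla\psi(\theta)=(uv)^{-1/2}(1,-\lambda/2,-\mu/2)^T$, and thus
\[
\nabla\psi(\theta)^TZ_i
=\frac{(g-\lambda f)(X_i)+(f-\mu g)(Y_i)}{\sqrt{uv}} .
\]
The two summands are independent. They have mean zero because
$p=\lambda u=\mu v$. So this variable has variance $\tau^2_{f,g}$, and the
central limit theorem gives the stated limit. Finally, $\tau^2_{f,g}=0$
forces $g=\lambda f$ and hence $f=g$. The converse is immediate.
\end{proof}

\begin{remark}\label{R}
The change of centre cannot be avoided. Suppose that $nh^2\to0$, as is the
case for the bandwidth in the simulations of \cite{AAO}. Then
$nh\,b_n\to k_{02}(0,1,1)^T$ and $nh/\sqrt n\to0$, so Theorem \ref{T2} gives
\[
nh\,(\rho_n-\rho)\xrightarrow{p}
-\frac{k_{02}\,\rho}2\Big(\frac1u+\frac1v\Big)<0 .
\]
In particular, $\mathbb P(\rho_n<\rho)\to1$. No rescaling of $\rho_n-\rho$
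can then have a nondegenerate centred normal limit.
\end{remark}

For inference on $\rho$ itself, we estimate $b_n$. Let $\hat b_n$ be given
by \eqref{bn} with the values $f(\pm a)$ and $g(\pm a)$ replaced by
$2f_n(\pm a)$ and $2g_n(\pm a)$. Put $\tilde\rho_n=\psi(S_n-\hat b_n)$, and
let $\hat\tau_n^2$ be the expression $\tau^2_{f,g}$ evaluated at $f_n,g_n$.
On the events of vanishing probability where a statistic below is undefined,
set it equal to zero.

\begin{corollary}\label{C1}
Under Assumptions \ref{A1}--\ref{A3},
$\sqrt n\,(\tilde\rho_n-\rho)\xrightarrow{d}N(0,\tau^2_{f,g})$. If also $K$
is bounded and $f\ne g$, then
\[
\sqrt n\,(\tilde\rho_n-\rho)/\hat\tau_n\xrightarrow{d}N(0,1).
\]
\end{corollary}

\begin{proof}
We have $\E f_n(a)=\E[f(a-hU)\mathbf 1\{U\ge0\}]=f(a)/2+O(h)$ and
$\Var f_n(a)\le Mk_{02}/(nh)$. The same estimates hold at $-a$ and for
$g_n$. Consequently,
\[
\sqrt n\,(\hat b_n-b_n)=\sqrt n\,h\,O_p\big(h+(nh)^{-1/2}\big)=o_p(1).
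\]
So \eqref{lin} holds with $\hat b_n$ in place of $b_n$. The mean value
argument of Theorem \ref{T2}, applied between $S_n-\hat b_n$ and $\theta$,
proves the first assertion.

If $K$ is bounded, then $|\xi_1(x)|\le C/h$ and $\E\xi_1(x)^2\le C/h$. Hence,
uniformly in $x$,
\[
\E\bar\xi(x)^4\le\frac{\E\xi_1(x)^4}{n^3}
+\frac{3(\E\xi_1(x)^2)^2}{n^2}
\le\frac C{(nh)^3}+\frac C{(nh)^2}\to0 .
\]
Also, $\int_{\Ra}(Tf-f)^4dx\le M^2\|Tf-f\|^2\to0$. Thus $f_n\to f$ in
$L_4(\Ra)$ in probability, and likewise $g_n\to g$. By H\"older's
inequality, $\tau^2_{f,g}$ is continuous in $(f,g)$ for this norm. Therefore
$\hat\tau_n^2\xrightarrow{p}\tau^2_{f,g}>0$, and Slutsky's lemma completes
the proof.
\end{proof}

Under the conditions of the second assertion, the interval
$\tilde\rho_n\pm z_{1-\alpha/2}\,\hat\tau_n/\sqrt n$, where $z_{1-\alpha/2}$
is the standard normal quantile, covers $\rho$ with probability tending to
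$1-\alpha$. When $f=g$, the limits above are degenerate, and we do not
derive a second-order law. The interval is therefore not a calibrated test
of $f=g$.

\section{Results for the MacArthur--Levins measure}\label{sec6}

It is stated in \cite[Theorem 6.1]{AAO} that
$\sqrt{nh}\,(\Delta_n-\Delta)\xrightarrow{d}N(0,k_{02}\sigma_*^2)$, where
\begin{align*}
\sigma_*^2&=\frac{I(2,1)+I(1,2)}{v^2}
-\frac{4p\,I(\frac12,\frac52)}{v^5}+\frac{4p^2I(0,3)}{v^8}\\
&=\frac1{v^2}\Big[I(2,1)
+\int_{\Ra}g^2\big(\sqrt f-2pv^{-3}\sqrt g\big)^2dx\Big].
\end{align*}
The second form shows that $\sigma_*^2>0$. By the next theorem, that
statement fails for every admissible pair $f,g$.

\begin{theorem}\label{T3}
Under Assumptions \ref{A1}--\ref{A3},
$\sqrt{nh}\,(\Delta_n-\Delta)\xrightarrow{p}0$. Moreover, both
\[
\sqrt n\,\big(\Delta_n-\psi_1(\theta+b_n)\big)
\quad\text{and}\quad
\sqrt n\,\big(\psi_1(S_n-\hat b_n)-\Delta\big)
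\]
converge in distribution to $N(0,\tau_*^2)$, where
\[
\tau_*^2=\frac{\Var\big(g(X_1)-2\Delta f(X_1)\big)+\Var f(Y_1)}{u^2}.
\]
This variance is positive unless $f$ and $g$ are both uniform.
\end{theorem}

\begin{proof}
The first assertion follows from \eqref{rate}. For the other two, use
\eqref{lin}, with $b_n$ and with $\hat b_n$, and the mean value theorem as
before. Now $\nabla\psi_1(\theta)=u^{-1}(1,-\Delta,0)^T$, so
\[
\nabla\psi_1(\theta)^TZ_i=u^{-1}\big(g(X_i)-2\Delta f(X_i)+f(Y_i)\big),
\]
whose variance is $\tau_*^2$. It vanishes exactly when $f$ and
$g-2\Delta f$ are both constant on $\Ra$.
\end{proof}

\section{A numerical example}\label{sec7}

The following case can be computed by hand. On $[-1,1]$, take $f=K=1/2$ and
$g(x)=(2+x)/4$, and let $h=n^{-2/3}$. All the hypotheses of \cite{AAO} are
satisfied. We find
\[
p=u=k_{02}=\tfrac12,\qquad v=\tfrac{13}{24},\qquad
\rho=\sqrt{12/13},\qquad\kappa=\tfrac5{12},
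\]
and
$\tau^2_{f,g}=\frac{48}{13}\big(\frac1{48}+\frac{11}{676}\big)
=\frac{301}{2197}$.
Statement \eqref{claim} would give $n^{1/6}(\rho_n-\rho)$ a nondegenerate
normal limit. In fact this quantity tends to zero in probability, and Remark
\ref{R} and Corollary \ref{C1} give
\[
n^{1/3}(\rho_n-\rho)\xrightarrow{p}-\frac{25}{26}\sqrt{\frac{12}{13}},
\qquad
\sqrt n\,(\tilde\rho_n-\rho)\xrightarrow{d}N\Big(0,\frac{301}{2197}\Big).
\]

\end{document}
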